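# Model-Free Safety and Optimal Regret for Conservative Exploration in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is conservative if its cumulative reward always stays above a fraction $1-\alpha$ of that of a baseline policy. Existing guarantees for contextual linear bandits need either known baseline rewards or an exact reward model, and they degrade polynomially with the smallest baseline reward $\mu_l$. We introduce Audited Conservative LinUCB (ACLUCB), which is safe even if the model is wrong and the baseline rewards are unknown.

When the model is right, the cost of safety is governed by the optimal rewards $m_1,m_2,\dots$, apart from a start-up term. For unit noise, this cost is

$$\sum_t\min\Big\{m_t,\ \frac{d^2}{\alpha(m_1+\dots+m_t)}\Big\}$$

up to logarithms, and we prove a matching lower bound for every sequence in $[0,1/2]$. For rewards in $[0,1]$, the regret is $\widetilde O(d\sqrt n+d^2/\alpha)$, with only logarithmic dependence on $\mu_l$, provided the baseline rewards are known or linear. Safety without either condition costs an extra, dimension-free $\widetilde O(1/(\alpha\mu_l))$, which is unavoidable at high confidence.

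## 1 Introduction

A learning system that replaces a production policy is usually allowed to lose only a small share of that policy's revenue while it learns. Such a promise matters most when little is known. The reward model may be inaccurate, the value of the production policy on a given user may never be observed, and that value may be tiny, as click probabilities often are.

Wu et al. (2016) formalized this requirement for multi-armed bandits, and Kazerouni et al. (2017) extended it to contextual linear bandits. Garcelon et al. (2020), whose main theorem we improve, refined the safety test and the choice of arm. Yang et al. (2022) gave upper and lower bounds for fixed action sets. Deb, Ghavamzadeh, and Banerjee (2025; 2026) treated general function classes and dueling feedback. In all these results the cost of safety is polynomial in the inverse of the baseline's value. Unknown baseline rewards are handled through the confidence sets of the model (Wu et al. 2016; Kazerouni et al. 2017; Cheng 2026). Safety without a model is available when the baseline has a known constant reward (Wu et al. 2016; Du, Wang, and Huang 2021).

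We strengthen the theorem of Garcelon et al. (2020) in three ways.

1. Safety holds with neither a linear model nor knowledge of the baseline rewards.
2. Under their assumptions, we replace the term $d^2/(\alpha\mu_l)^2$ by a quantity that involves $\mu_l$ only through a logarithm.
3. The resulting regret is optimal up to logarithms for each sequence of optimal rewards, and not only in the worst case.

## 2 Conservative Contextual Linear Bandits

At each round $t\le n$, the environment uses the past to choose:

- a finite action set $\mathcal A_t$, with features $\phi_a^t\in\mathbb R^d$ of norm at most $D$;
- a baseline action $b_t\in\mathcal A_t$;
- hidden means $\mu_a^t\in[0,1]$.

The agent then draws $a_t$, possibly at random, and observes $r_t=\mu^t_{a_t}+\eta_t$. We write $\mathbb E_t$ for the expectation given everything that precedes the agent's random draws in round $t$. Quantities determined by that information are called *predictable*. Let

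$$m_t=\max_a\mu_a^t,\qquad y_t=\mu^t_{b_t},\qquad z_t=\mu^t_{a_t},\qquad M_t=\sum_{s\le t}m_s,\qquad Y_t=\sum_{s\le t}y_s .$$

The regret is $R(n)=\sum_{t\le n}(m_t-z_t)$. Given $\alpha,\delta\in(0,1)$, the agent is *safe* if, with probability at least $1-\delta$,

$$\sum_{s\le t}z_s\ge(1-\alpha)Y_t\qquad\text{for all }t\le n. \tag{1}$$

**Assumption 1 (noise).** For known $\sigma\ge0$ and $\kappa\in[1/d,1]$, let $v(\mu)=\sigma^2+\kappa\mu$. Given the past and all choices of round $t$, we have $\mathbb E[e^{\lambda\eta_t}]\le e^{\lambda^2v(z_t)}$ for $|\lambda|\le1/\kappa$.

Subgaussian noise with parameter $\sigma$ satisfies this with $\kappa=1/d$. Rewards in $[0,1]$ satisfy it with $\sigma=0$ and $\kappa=1$, because $\log\mathbb E e^{\lambda\eta_t}\le z_t(e^\lambda-1-\lambda)$.

**Assumption 2 (linear model).** $\mu_a^t=\langle\theta^\star,\phi_a^t\rangle$ for some $\theta^\star$ with $\|\theta^\star\|_2\le B$.

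We use Assumption 2 only to bound the regret.

**Conservative exploration.** Garcelon et al. (2020) assume a linear model, subgaussian noise, known values $y_t\ge\mu_l>0$, and $\Delta_l\le m_t-y_t\le\Delta_h$. Their algorithm CLUCB2 leaves the baseline only when a lower bound on its cumulative reward permits it. With the noise and regularization parameters treated as constants, their Theorem 1 gives (1) and

$$R(n)=\widetilde O\Big(d\sqrt n+\frac{\Delta_hd^2}{(\alpha\mu_l)^2}\Big). \tag{2}$$

The bound of Kazerouni et al. (2017) has $\alpha\mu_l(\alpha\mu_l+\Delta_l)$ in the denominator. So does the bound of Yang et al. (2022) for fixed action sets.

**Limitations.** A single round with a small baseline reward makes (2) vacuous. Yet a weak baseline should be cheap to leave, since deviating at round $t$ loses at most $y_t$. Moreover, when $y_t$ is unknown, existing tests extrapolate it from the model, so a modelling error can break (1) without being noticed.

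## 3 Audited Conservative Exploration

### 3.1 ACLUCB

The algorithm writes off the baseline reward on a random $\alpha/4$ fraction of the rounds, called *probes*, and plays optimistically on them. What the probes earn becomes a budget $W_t$. The budget pays for further deviations, called *trials*, whose losses are recorded in a ledger $Z_t$. Both $W_t$ and $Z_t$ are computed from observed rewards and remain valid when the model is wrong.

Set

$$L=\log\frac{14n^2}{\delta},\quad \Lambda=2d\log(e+ndBD),\quad \beta=4\sqrt{\Lambda+L},\quad \Gamma=8\beta^2\Lambda,\quad \gamma=\frac{\alpha}{2L}.$$

Let $C(\mu)=\Gamma v(\mu)$ and $\bar v(\mu)=\sigma^2+\mu\ge v(\mu)$. Then $\Gamma=\widetilde O(d^2)$, and

$$\kappa\Gamma\ge256L,\qquad C(\mu)\ge256L\,\bar v(\mu). \tag{3}$$

**Confidence intervals.** Write $\phi_s=\phi^s_{a_s}$ and define

$$V_t=B^{-2}I+\sum_{s<t}\frac{\phi_s\phi_s^\top}{\rho_s},\qquad \widehat\theta_t=V_t^{-1}\sum_{s<t}\frac{\phi_sr_s}{\rho_s}.$$

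Let $u_t(a)$ and $\ell_t(a)$ be $\langle\widehat\theta_t,\phi_a^t\rangle\pm\beta\|\phi^t_a\|_{V_t^{-1}}$, clipped to $[0,1]$. The weights are

$$\rho_t=v\big(\max\{u_t(a_t),\,2\beta\|\phi_t\|_{V_t^{-1}}\}\big).$$

Zero feature vectors are skipped in these sums and in the matrix update of G2 below.

**Gate.** Probes are allowed only when a *gate* is open. Its purpose is to ensure that

$$y_t\le\gamma Y_{t-1}\quad\text{in every open round}. \tag{4}$$

There are three gates, depending on what is known about the baseline.

- **G1** requires that $y_t$ be revealed before acting. It is open when $y_t\le\gamma Y_{t-1}$.
- **G2** requires $y_t=\langle\theta^b,\phi^t_{b_t}\rangle$ for an unknown $\theta^b$ with $\|\theta^b\|_2\le B$, and a known $\nu\in(0,y_1]$. Set $H_1=(\nu/(2B))^2I$, $\pi_t=\|\phi^t_{b_t}\|_{H_t^{-1}}$ and $H_{t+1}=H_t+\phi^t_{b_t}(\phi^t_{b_t})^\top/\pi_t$. It is open when $t\ge2$ and $\pi_t\le\gamma$.
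- **G3** requires nothing. Let $\Xi_t=2\sigma\sqrt{Lt}+2L$. It is open in all rounds after the first $t$ with $\sum_{s\le t}r_s\ge2/\gamma+\Xi_t$.

**Budget.** Let $\mathcal N=\{2^kL:k=2,\dots,\lceil\log_2n\rceil+2\}$. For $N\in\mathcal N$, let $\mathcal P_t(N)$ be the set of probes $s\le t$ with $\ell_s(a_s)\ge8L\sigma^2/N$. The budget evolves as

$$W_{t+1}=\max\Big\{W_t,\ \max_{N\in\mathcal N}\frac12\Big(\sum_{s\in\mathcal P_t(N)}\Big(r_s-\frac{L\sigma^2}{N}\Big)-N\Big)\Big\}. \tag{5}$$

> **Algorithm 1: ACLUCB.** Start with $W_1=Z_0=0$. For $t=1,\dots,n$:
>
> 1. Compute $\tilde a_t\in\arg\max_au_t(a)$, $\tilde u_t=u_t(\tilde a_t)$ and $h_t=\tilde u_t-u_t(b_t)$. Set $\epsilon_t=8C(\tilde u_t)/W_t$, with $\epsilon_t=\infty$ if $W_t=0$.
> 2. **Probe.** If the gate is open, then with probability $\alpha/4$ play $\tilde a_t$.
> 3. **Trial.** If the round is not a probe, $h_t>2\epsilon_t$ and $Z_{t-1}\le W_t/2$, play $b_t$ with probability $q_t=\epsilon_t/h_t$ and $\tilde a_t$ otherwise. With $\hat y_t=r_t\mathbf 1\{a_t=b_t\}/q_t$ and $\zeta_t=h_t/(32\bar v(\tilde u_t))$, set
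> $$Z_t=Z_{t-1}+\hat y_t-r_t+\zeta_t(2\sigma^2+\hat y_t+r_t).$$
> 4. If the round is neither a probe nor a trial, play $b_t$.
> 5. Outside trials, set $Z_t=Z_{t-1}$. Update the regression, the gate and the budget.

Several ingredients come from earlier work:

- Experimenting on a fixed share of the traffic is the A/B practice discussed by Wu et al. (2016).
- Certifying a budget by a martingale bound on observed rewards follows Garcelon et al. (2020).
- Favouring a default arm by a margin follows Lattimore (2015), and $q_t$ is an inverse-gap weight (Abe and Long 1999).
- Importance-weighted deployment tests appear in Thomas, Theocharous, and Ghavamzadeh (2015) and Karampatziakis, Mineiro, and Ramdas (2021).
- The regression weights follow Zhou and Gu (2022).
- The numbers $\pi_t$ are online $\ell_1$ Lewis weights (Woodruff and Yasuda 2023).

### 3.2 Theoretical Analysis

For $G>0$, define

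$$\Psi_n(G)=\inf_{N>0}\Big\{N+\sum_{t\le n}\min\Big(m_t,\frac{Gv(m_t)}{N}\Big)\Big\},\qquad \Phi_n(G)=\sum_{t\le n}\min\Big(m_t,\frac{Gv(m_t)}{\alpha M_t}\Big).$$

Inside a minimum, a fraction with zero denominator is $+\infty$. The term $\Psi_n$ is the cost of learning without a constraint, and $\Phi_n$ is the cost of safety. Neither involves the baseline. Let $K_n$ be the number of rounds in which the gate is closed.

**Theorem 1.** *Suppose that Assumption 1 and the requirement of the chosen gate hold. With probability at least $1-\delta$, ACLUCB has the following properties.*

*(a) It satisfies (1), whether or not the linear model holds.*

*(b) Under Assumption 2, for a universal constant $c$,*

$$R(n)\le c\,\big(\Psi_n(\Gamma)+\Phi_n(\Gamma)+K_n\big).$$

*Also, $R(n)\le\sqrt{nC(1)}+\sum_{t\le n}(m_t-y_t)$.*

*(c) The number of closed rounds satisfies:*

- *for G1, $K_n\le1+\frac{4L}{\alpha}\log\frac n\nu$, where $\nu$ is the first nonzero $y_t$;*
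- *for G2, $K_n\le1+\frac{8dL}{\alpha}\log\big(1+\frac{nBD}\nu\big)$;*
- *for G3, $K_n=O\big(\frac{L}{\alpha\mu_l}+\frac{\sigma^2L}{\mu_l^2}\big)$ whenever $Y_t\ge\mu_lt$ for all $t$. The algorithm does not know $\mu_l$.*

Below, $\widetilde O$ hides logarithms of $n,d,BD,1/\delta$ and $1/\nu$.

**Corollary 1.** *Under Assumption 2, with G1 or G2, the following hold on the same event.*

*(i) For $\sigma$-subgaussian noise, with $\bar m=\min_{t\le n}M_t/t$,*

$$R(n)=\widetilde O\Big(\sigma d\sqrt n+\sqrt{dM_n}+\min\Big\{\frac{\sigma^2d^2}{\alpha\bar m},\ \sigma d\sqrt{\frac n\alpha}\Big\}+\frac d\alpha\Big).$$

*(ii) For rewards in $[0,1]$,*

$$R(n)=\widetilde O\Big(d\sqrt{M_n}+\frac{d^2}{\alpha}\Big).$$

*With G3, both bounds hold after adding $O(K_n)$.*

**Discussion on earlier bounds.** Under the assumptions of (2), we have $\bar m\ge\mu_l+\Delta_l$. Corollary 1(i) and the second bound in Theorem 1(b) then give

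$$R(n)=\widetilde O\big(d\sqrt n+\min\{n\Delta_h,\ d^2/(\alpha\mu_l)\}\big).$$

The minimum is at most $\Delta_hd^2/(\alpha\mu_l)^2$ if $n\le d^2/(\alpha\mu_l)^2$, and at most $d\sqrt n$ otherwise. Up to logarithms, our bound is therefore never worse than (2). The same holds for the refinement with $\Delta_l$. That term is within a factor two of the one in (2) if $\Delta_l\le\alpha\mu_l$, and is at least $d^2/(2\alpha\mu_l)$ otherwise.

The gain can be large even for a fixed action set. With baseline mean $\mu_0$ and gap $1/2$, the rate of Yang et al. (2022) contains $d^2/(\alpha\mu_0)$, while ours contains $\widetilde O(d^2/\alpha)$. In particular, when means are nonnegative, their lower bound cannot be read as holding for every pair of baseline mean and gap.

**Discussion on the horizon.** Unlike CLUCB2, our algorithm uses $n$, and its additive term depends on $\log n$. It can be restarted on blocks of length $2^j$, $j\ge1$, with confidence parameter $\delta/(2j^2)$. Constraint (1) adds up over blocks, so it then holds at all times. If $y_t\ge\mu_l$, Corollary 1 holds for every $n$, with $\mu_l$ in place of $\bar m$ and $\nu$ and one more logarithmic factor.

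## 4 Limits of Conservative Exploration

Fix $d\ge2$ and $m\in[0,1/2]^n$. Rewards are either Bernoulli ($\sigma=0$, $\kappa=1$) or Gaussian with variance $\sigma^2\ge1/d$ ($\kappa=1/d$). Let $\mathcal E(m)$ be the set of linear problems with $B=\sqrt2$, $D=1$, optimal rewards $m_t$, and baseline rewards $y_t\ge m_t/2$.

**Theorem 2.** *Let $\delta\le1/8$. Consider an algorithm that is safe on $\mathcal E(m)$ and may know $m$ and all $y_t$ in advance. On some problem in $\mathcal E(m)$, with probability at least $1/8$,*

$$R(n)\ge c'\Big(\Psi_n(d^2)+\frac{\Phi_n(d^2)}{\log(2n)}\Big),$$

*where $c'>0$ is universal.*

This matches Theorem 1 with G1 or G2 up to logarithms, for each $m$ (with $m_1>0$ for G2). Indeed, replacing $d^2$ by $\Gamma$ multiplies $\Psi_n$ and $\Phi_n$ by at most $\Gamma/d^2=\widetilde O(1)$. The term $K_n=\widetilde O(d/\alpha)$ is absorbed because $R(n)\le M_n$ and $\Phi_n(d^2)\ge\min\{M_n,d/\alpha\}$. For example, $m_t\equiv\sigma d/\sqrt{\alpha n}\le1/2$ shows that the rate $\sigma d\sqrt{n/\alpha}$ in Corollary 1 is attained.

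The dependence on the baseline that remains in $K_n$ is also necessary.

**Theorem 3.** *Let rewards be Bernoulli, $\alpha,\delta,\nu\le1/2$, $B=\sqrt2$ and $D=1$. Consider only problems with $y_t\ge\nu$ for all $t$. In each case below, there is a linear problem on which $R(n)\ge\frac12\min\{n,K\}$ with probability at least $1/2$.*

1. *The algorithm is safe on linear problems with known $y_t$, and $d\ge2$. Here $K=\frac1{2\alpha}\log\frac1{2\nu}$.*
2. *It is safe on linear problems with unknown $y_t$, with $d\ge3$, $\delta\le\frac1{4d}$ and $\nu\le\frac{\alpha\delta}n$. Here $K=\frac{d-2}{2\alpha}\log\frac{\alpha\delta}{n\nu}$.*
3. *It is safe on all problems with unknown $y_t$, with $d\ge2$ and $\delta\le\alpha\nu$. Here $K=\lfloor\frac1{2\alpha\nu}\rfloor$.*

## 5 Conclusion

Once a start-up cost is paid, the price of conservative exploration is set by the sequence of optimal rewards. Information about the baseline affects only that start-up cost, and the linear model is needed for low regret but not for safety.

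Our results are theoretical and the constants are not optimized. The exact logarithmic factors remain open, as does the necessity of the term $\sigma^2L/\mu_l^2$ for G3.

## Appendix A: Proofs

### A.1 Two tools

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

**Lemma 1.** *Let $0\le J_1\le J_2\le\cdots$ be predictable, and let $\xi_t$ be determined by the end of round $t$. Suppose that $\xi_t=0$ if $J_t=0$, and that $\mathbb E_te^{\xi_t/J_t}\le1$ otherwise. With probability at least $1-ne^{-L}$,*

$$\sum_{s\le t}\xi_s\le LJ_t\quad\text{for all }t\le n.$$

*In particular, if $0\le X_t\le J_t$, each of the following holds for all $t\le n$ with that probability:*

$$\sum_{s\le t}X_s\le2\sum_{s\le t}\mathbb E_sX_s+LJ_t,\qquad \sum_{s\le t}\mathbb E_sX_s\le2\sum_{s\le t}X_s+2LJ_t. \tag{6}$$

*Proof.* Read $0/0$ as $0$. Ville's inequality and a union bound over $j$ give $\sum_{s=j}^t\xi_s/J_s\le L$ for all $j\le t\le n$. With $J_0=0$,

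$$\sum_{s\le t}\xi_s=\sum_{j\le t}(J_j-J_{j-1})\sum_{s=j}^t\frac{\xi_s}{J_s}\le LJ_t.$$

For (6), take $\xi_t=X_t-2\mathbb E_tX_t$ or $\xi_t=\frac12\mathbb E_tX_t-X_t$. Then use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. ∎

**Lemma 2.** *Let $H\succ0$ and $H'=H+\phi\phi^\top/\rho$, where $\rho\ge p\|\phi\|_{H^{-1}}>0$. Then $\|x\|_{H'}\le\|x\|_H+|\langle x,\phi\rangle|/(2p)$ for all $x$.*

*Proof.* By Cauchy–Schwarz, $\langle x,\phi\rangle^2/\rho\le|\langle x,\phi\rangle|\,\|x\|_H/p$. Add $\|x\|_H^2$ and complete the square. ∎

### A.2 Proof of Theorem 1

Let $\mathcal P_t$ and $\mathcal T_t$ be the sets of probes and trials up to round $t$. In a trial, $\tilde u_t\ge h_t>16\kappa\Gamma\tilde u_t/W_t$. Together with (3), this gives

$$W_t>4096L,\qquad 0<q_t<\tfrac12,\qquad \zeta_t\le\frac1{32(1+\sigma^2)},\qquad q_t\zeta_t\ge\frac{64L}{W_t}. \tag{7}$$

Lemmas 3–8 below are proved in A.3. They hold on one event, on which we work throughout. It is the intersection of:

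- $3|\mathcal N|+8\le3n+8$ events from Lemma 1;
- one event for G3, which fails with probability at most $2ne^{-L}$;
- one event for the confidence intervals, which fails with probability at most $e^{-L}$ and is needed only under Assumption 2.

The total failure probability is at most $14n^2e^{-L}=\delta$.

**Safety.**

**Lemma 3.** *Each gate satisfies (4) and the bound in Theorem 1(c).*

**Lemma 4.** *For all $t$, $W_t\le\sum_{s\in\mathcal P_{t-1}}z_s$. If $\ell_s(a_s)\le z_s$ for all $s$, then also $\sum_{s\in\mathcal P_{t-1}(N)}\ell_s(a_s)\le4W_t+4N$ for all $N\in\mathcal N$.*

**Lemma 5.** *Let $f_s=\zeta_s(\bar v(y_s)+\bar v(z_s))$. For all $t$,*

$$\sum_{s\in\mathcal T_t}(y_s-z_s)-\frac{W_t}8\ \le\ Z_t\ \le\ \sum_{s\in\mathcal T_t}(y_s-z_s+2f_s)+\frac{W_t}8 .$$

Apply the first inequality of (6) with $J_t=\gamma Y_{t-1}$ and $X_t=y_t\mathbf 1\{t\text{ is a probe},\ y_t\le J_t\}$. By (4),

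$$\sum_{s\in\mathcal P_t}y_s\le\frac\alpha2Y_t+L\gamma Y_{t-1}\le\alpha Y_t.$$

If $t'$ is the last trial up to $t$, then $Z_{t'-1}\le W_{t'}/2$. Lemma 5, (7) and Lemma 4 give

$$\sum_{s\in\mathcal T_t}(y_s-z_s)\le Z_{t'-1}+\frac{W_{t'}}8+1\le W_{t'}\le\sum_{s\in\mathcal P_t}z_s.$$

The inequality between the two ends is trivial if there has been no trial. All remaining rounds play the baseline, so

$$\sum_{s\le t}(y_s-z_s)\le\sum_{s\in\mathcal P_t}y_s\le\alpha Y_t.$$

This proves (a). Part (c) is Lemma 3.

**Regret.** Now suppose Assumption 2 holds. Let $w_t=u_t(a_t)-\ell_t(a_t)$ and $\psi_t=w_t^2/C(u_t(a_t))$, with $\psi_t=0$ if $w_t=0$. Since $w_t\le u_t(a_t)\le1$, we have $\psi_t\le1/(\kappa\Gamma)$.

**Lemma 6.** *For all $t$ and $a$, $\ell_t(a)\le\mu_a^t\le u_t(a)$. Moreover, $\sum_{t\le n}\psi_t\le1$.*

**Lemma 7.** *For all $t$, $Z_{t-1}\le W_t/2$. Hence the ledger never prevents a trial.*

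**Lemma 8.** $\sum_{t\le n}\min\{m_t,C(m_t)/W_t\}\le4K_n+3456\,\Phi_n(\Gamma)$.

Fix $N\ge\kappa\Gamma$. We claim that

$$\mathbb E_t[m_t-z_t]\le32\min\Big\{m_t,\frac{C(m_t)}{W_t}\Big\}+\min\Big\{m_t,\frac{C(m_t)}N\Big\}+3N\,\mathbb E_t\psi_t. \tag{8}$$

The proof uses only two predictable facts: the intervals of round $t$ are valid, and $Z_{t-1}\le W_t/2$.

If $W_t<32\kappa\Gamma$, the first term on the right is at least $m_t$, so (8) holds. Otherwise, let $g_t=\mathbb E_t[\tilde u_t-\ell_t(a_t)]$. This quantity bounds both $\mathbb E_t[m_t-z_t]$ and $\tilde u_t-m_t$. Either $h_t\le2\epsilon_t$, or the baseline is played with probability at most $\epsilon_t/h_t$. Since $C$ is affine with slope $\kappa\Gamma$,

$$g_t\le2\epsilon_t+\mathbb E_tw_t\le\frac{16C(m_t)}{W_t}+\frac{g_t}2+\mathbb E_tw_t .$$

Next, $u_t(a_t)\le m_t+w_t$, so the AM–GM inequality gives

$$w_t\le N\psi_t+\frac{C(u_t(a_t))}{4N}\le N\psi_t+\frac{C(m_t)}{4N}+\frac{w_t}4 .$$

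Together these yield $g_t\le32C(m_t)/W_t+C(m_t)/N+3N\mathbb E_t\psi_t$. Since also $m_t-z_t\le m_t$, we obtain (8).

By (6), $R(n)\le2\sum_t\mathbb E_t[m_t-z_t]+L$. By (6) and Lemma 6, $\sum_t\mathbb E_t\psi_t\le2+2L/(\kappa\Gamma)\le3$. Neither event depends on $N$. Summing (8) and using Lemma 8 and $L\le N$,

$$R(n)\le64\big(4K_n+3456\,\Phi_n(\Gamma)\big)+2\sum_{t\le n}\min\Big\{m_t,\frac{C(m_t)}N\Big\}+19N .$$

This also holds for $N<\kappa\Gamma$, because the sum then equals $M_n\ge R(n)$. Taking the infimum over $N$ proves the first bound in (b).

For the second bound, a round costs at most $w_t$ if $a_t=\tilde a_t$, and $m_t-y_t$ otherwise. Finally, $\sum_tw_t\le\sqrt{nC(1)}$ by Cauchy–Schwarz and Lemma 6. ∎

### A.3 Proofs of Lemmas 3–8

*Proof of Lemma 3.* We use $\log(1+\gamma)\ge\gamma/2$.

**G1.** Property (4) holds by definition. The first closed round has $Y_t=\nu$, and each later one multiplies $Y_t$ by more than $1+\gamma$. The bound follows from $Y_n\le n$.

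**G2.** Lemma 2 with $p=1$ gives $\|\theta^b\|_{H_t}\le\nu/2+Y_{t-1}/2\le Y_{t-1}$ for $t\ge2$. Hence $y_t\le\pi_tY_{t-1}$, which proves (4). For a unit vector $x$, the same lemma gives $\|x\|_{H_{n+1}}\le\nu/(2B)+nD/2$. Therefore

$$\sum_{t\le n}\log(1+\pi_t)=\log\frac{\det H_{n+1}}{\det H_1}\le2d\log\Big(1+\frac{nBD}\nu\Big).$$

Each closed round $t\ge2$ contributes more than $\log(1+\gamma)$ to the left side.

**G3.** Fix $t$ and let $\lambda=\min\{1/2,\sqrt{L/(\sigma^2t)}\}$. By Assumption 1 and Markov's inequality, with probability at least $1-2e^{-L}$,

$$\Big|\sum_{s\le t}\eta_s\Big|\le\lambda\sum_{s\le t}\bar v(z_s)+\frac L\lambda\le\frac12\sum_{s\le t}z_s+\Xi_t .$$

Take a union bound over $t$. Until the gate opens, there are no probes, so $W_t=0$ and only the baseline is played. During that period,

$$Y_t/2-\Xi_t\le\sum_{s\le t}r_s\le3Y_t/2+\Xi_t.$$

When the test first succeeds we have $\gamma Y_t\ge1$, which gives (4) in all later rounds. The test succeeds no later than the first time $Y_t\ge4/\gamma+4\Xi_t$, which gives the bound on $K_n$. ∎

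*Proof of Lemma 4.* For each $N\in\mathcal N$, apply Lemma 1 with $J_s=N/L\ge4$ and

$$\xi_s=\big(\pm\eta_s-L\bar v(z_s)/N\big)\mathbf 1\{s\in\mathcal P_n(N)\}.$$

With all sums over $s\in\mathcal P_t(N)$, we obtain

$$\sum\Big(\frac34z_s-\frac{2L\sigma^2}N\Big)-N\ \le\ \sum\Big(r_s-\frac{L\sigma^2}N\Big)\ \le\ \frac54\sum z_s+N .$$

The right inequality and (5) give the first claim. If $z_s\ge\ell_s(a_s)\ge8L\sigma^2/N$, each summand on the left is at least $\ell_s(a_s)/2$. Then (5) gives $W_{t+1}\ge\frac14\sum\ell_s(a_s)-N$. ∎

*Proof of Lemma 5.* In a trial, dropping the index $t$,

$$Z_t-Z_{t-1}=(y-z)+f+(1+\zeta)(\hat y-y)-(1-\zeta)\eta .$$

It suffices to apply Lemma 1, with $J_t=W_t/(16L)$, to the four sequences

$$\pm(1+\zeta)(\hat y-y)-\zeta\bar v(y),\qquad \pm(1-\zeta)\eta-\zeta\bar v(z),$$

each set to zero outside trials.

To check the hypothesis, condition on the round being a trial and let $\lambda=1/J_t$. By (7), $\lambda\le q\zeta/4$. For the last two sequences, the hypothesis follows from Assumption 1 and $\lambda\le\zeta\le1$.

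For the first two, put $x=\pm\lambda(1+\zeta)/q$ and $p=xy+x^2\bar v(y)$. We have $|x|\le\zeta$, so $|x|\sqrt{\bar v(y)}\le1/32$. Since $y\le\sqrt{\bar v(y)}$, it follows that $|p|\le1.1|x|\sqrt{\bar v(y)}\le1$. Assumption 1 and $e^p\le1+p+p^2$ give

$$\mathbb E\,e^{qx\hat y}\le1-q+qe^p\le\exp\big(qxy+3qx^2\bar v(y)\big).$$

Finally, $3qx^2\le4\lambda^2/q\le\lambda\zeta$, as required. ∎

*Proof of Lemma 6.* We use the method of mixtures and the elliptical potential (Abbasi-Yadkori, Pál, and Szepesvári 2011). The mixture is restricted to a bounded set, as in Faury et al. (2020).

Lemma 2 with $p=2\kappa\beta$ gives $\|x\|_{V_{n+1}}\le(1+ndBD)/B$ for unit vectors $x$. Hence $\log(\det V_{n+1}/\det V_1)\le\Lambda$.

Let $\chi_s(x)$ be the indicator that $\kappa|\langle x,\phi_s\rangle|\le\rho_s$ and $v(z_s)\le\rho_s$. By Assumption 1,

$$Q_t(x)=\exp\Big(\sum_{s\le t}\chi_s(x)\,\frac{\langle x,\phi_s\rangle\eta_s-\langle x,\phi_s\rangle^2}{\rho_s}\Big)$$

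is a supermartingale. So is its average $\bar Q_t$ under the probability density proportional to $e^{-\|x\|_{V_1}^2}$. With probability at least $1-e^{-L}$, we have $\bar Q_t\le e^L$ for all $t$.

We prove $\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta$ by induction. The case $t=1$ holds because $\|\theta^\star\|_{V_1}\le1$. Assume the claim up to $t$, and write $V=V_{t+1}$ and $S=\sum_{s\le t}\phi_s\eta_s/\rho_s$. For $s\le t$, we have $z_s\le u_s(a_s)$ and $V_s\preceq V$. Thus $\chi_s(x)=1$ whenever $\|x\|_V\le2\beta$. With $S'=V^{-1/2}S$, a change of variables gives

$$\bar Q_t\ge e^{-\Lambda/2}\pi^{-d/2}\int_{\|g\|\le2\beta}e^{\langle g,S'\rangle-\|g\|^2}\,dg .$$

Suppose that $\|S'\|>\beta/2$. Restrict the integral to $g=g_0+g'$, where $g_0=\beta S'/(4\|S'\|)$ and $\|g'\|^2\le d$. On this set the exponent exceeds

$$\beta^2/16+\langle g',S'-2g_0\rangle-\|g'\|^2.$$

By symmetry in $g'$, dropping the linear term does not increase the integral. By Markov's inequality, the density $\pi^{-d/2}e^{-\|g'\|^2}$ puts mass at least $1/2$ on $\|g'\|^2\le d$. So $\bar Q_t>\frac12e^{L+\Lambda/2}>e^L$, a contradiction. Therefore

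$$\|\widehat\theta_{t+1}-\theta^\star\|_V=\|S-V_1\theta^\star\|_{V^{-1}}\le\beta/2+1\le\beta,$$

and the intervals are valid.

For the second claim, let $u=u_t(a_t)$ and $\bar w=2\beta\|\phi_t\|_{V_t^{-1}}$. We have $w_t\le\min\{u,\bar w\}$, and $x^2/v(x)$ is increasing. Treating the cases $\bar w\le u$ and $\bar w>u$ separately gives $w_t^2/v(u)\le\bar w^2/\rho_t$. Also $w_t^2/v(u)\le1/\kappa\le4\beta^2$. Hence

$$\Gamma\psi_t\le4\beta^2\min\Big\{1,\frac{\|\phi_t\|^2_{V_t^{-1}}}{\rho_t}\Big\}\le8\beta^2\log\frac{\det V_{t+1}}{\det V_t}.$$

The right side sums to at most $8\beta^2\Lambda=\Gamma$. ∎

*Proof of Lemma 7.* In a trial $s$, let $A_s=\mathbf 1\{a_s=\tilde a_s\}$. Lemma 6 gives $y_s-z_s\le A_s(w_s-h_s)$ and $f_s\le h_s/16$.

Since $q_s<1/2$, Lemma 1 applies with $J_s=1$ and $\xi_s=(h_s/4-A_sh_s)\mathbf 1\{s\in\mathcal T_n\}$. It gives $\sum_{\mathcal T_t}h_s\le4\sum_{\mathcal T_t}A_sh_s+4L$. Lemma 5 then yields

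$$Z_t\le\sum_{s\in\mathcal T_t}A_s\Big(w_s-\frac{h_s}2\Big)+\frac L2+\frac{W_t}8 .$$

When $A_s=1$,

$$w_s-\frac{h_s}2\le w_s-\epsilon_s\le\frac{w_s^2}{4\epsilon_s}=\frac{W_s\psi_s}{32}.$$

If a trial has occurred, Lemma 6 and (7) give $Z_t\le W_t/32+L/2+W_t/8\le W_{t+1}/2$. Otherwise $Z_t=0$. ∎

*Proof of Lemma 8.* Write $\Phi=\Phi_n(\Gamma)$. We show that

$$W_t<\alpha M_t/256\quad\Longrightarrow\quad M_t\le4K_n+3200\,\Phi. \tag{9}$$

This suffices. The rounds up to the last $t$ satisfying the premise contribute at most $M_t$, and all later rounds contribute at most $256\,\Phi$ in total.

If $\alpha M_t<1600L$, then (3) gives $C(m_s)/(\alpha M_s)\ge m_s/7$ for $s\le t$. So $M_t\le7\Phi$, and (9) holds.

Otherwise, choose $N\in\mathcal N$ with $\alpha M_t/800<N\le\alpha M_t/400$. Call round $s$ *rich* if $m_s>C(m_s)/N$. A rich probe $s<t$ has $\tilde u_s\ge m_s>256L\sigma^2/N$ and falls into one of two cases.

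- If $\ell_s(a_s)\ge\tilde u_s/2$, then $s\in\mathcal P_{t-1}(N)$ and $m_s\le2\ell_s(a_s)$.
- Otherwise $w_s>\tilde u_s/2$, so $\psi_s\ge m_s^2/(4C(m_s))\ge m_s/(4N)$.

By Lemmas 4 and 6, the sum of $m_s$ over rich probes before $t$ is at most $8W_t+12N$.

For every element of $\mathcal N$, apply the second inequality of (6) with $J_s=1$ and $X_s=m_s\mathbf 1\{s\text{ is a rich probe}\}$. For our $N$, this gives

$$\frac\alpha4\sum_{s<t,\ s\text{ open and rich}}m_s\le16W_t+24N+2L\le16W_t+25N .$$

We now bound the other contributions to $M_t$. A round $s<t$ that is not rich has $m_s\le800\,C(m_s)/(\alpha M_s)$, so these rounds contribute at most $800\,\Phi$. Closed rounds contribute at most $K_n$, and round $t$ contributes at most $1$. Thus

$$M_t\le K_n+800\,\Phi+1+\frac{64W_t}\alpha+\frac{100N}\alpha .$$

Under the premise of (9), each of the last three terms is at most $M_t/4$. This proves (9). ∎

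### A.4 Proof of Corollary 1

Optimizing over $N$ gives $\Psi_n(\Gamma)\le2\sqrt{\Gamma(\sigma^2n+\kappa M_n)}$. With $A=\kappa\Gamma/\alpha\ge1$ and $A'=\sigma^2\Gamma/\alpha$,

$$\Phi_n(\Gamma)\le\sum_{t\le n}m_t\min\{1,A/M_t\}+\sum_{t\le n}\min\{m_t,A'/M_t\}.$$

The first sum is at most $\int_0^{M_n}\min\{1,A/x\}\,dx\le A\log(en)$.

The second sum is at most $(A'/\bar m)\log(en)$, because $M_t\ge\bar mt$. Its partial sums $S_t$ also satisfy $S_t\le M_t$, so

$$S_t^2-S_{t-1}^2\le2S_t(S_t-S_{t-1})\le2A'.$$

Hence it is also at most $\sqrt{2A'n}$.

Substitute $\kappa=1/d$ for (i), and $\sigma=0$, $\kappa=1$ for (ii). For G1 and G2, $K_n=\widetilde O(d/\alpha)$. ∎

### A.5 Proof of Theorem 2

We combine the hypercube method (Lattimore and Szepesvári 2020, Ch. 24) with a budget argument in the spirit of Wu et al. (2016) and Yang et al. (2022). The gaps are scaled in each round so that the information gained per unit of risk is uniformly bounded. Assume $m\ne0$, since the claim is otherwise trivial.

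**Construction.** Fix $N>0$ and $\tau\le n$, and let $k=d-1$. Define

$$F_\tau(N)=\sum_{t\le\tau}\min\Big\{m_t,\frac{d^2v(m_t)}N\Big\},\qquad \varepsilon_t=\min\Big\{\frac{m_t}2,\frac{k^2v(m_t)}{200N}\Big\}.$$

Since $k\ge d/2$, we have $\sum_{t\le\tau}\varepsilon_t\ge F_\tau(N)/800$.

For $\omega\in\{\pm1\}^k$, let $\theta^\star=(1,\omega/\sqrt k)$. The baseline has feature $(m_t-\varepsilon_t/8,\,0)$. The other arms are indexed by $a\in\{\pm1\}^k$, with

$$\phi_a^t=\Big(m_t-\frac{\varepsilon_t}2,\ \frac{\varepsilon_ta}{2\sqrt k}\Big),\qquad \mu_a^t=m_t-\frac{\varepsilon_t}{k}\,|\{i:a_i\ne\omega_i\}| .$$

These problems belong to $\mathcal E(m)$. Their features and baseline rewards do not depend on $\omega$.

Let $X_t=\sum_{s\le t}\varepsilon_s\mathbf 1\{a_s\ne b_s\}$. Let $T$ be the first $t\le\tau$ with $X_t\ge N$, or $T=\tau$ if there is none. Let $\bar a\in[-1,1]^k$ be the $\varepsilon_s$-weighted average of the non-baseline arms played up to $T$, with $\bar a=0$ if $X_T=0$. Put

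$$\varrho=\frac1k\sum_{i\le k}\frac{1-\bar a_i\omega_i}2\in[0,1].$$

The non-baseline rounds up to $T$ have total regret $\varrho X_T$.

**Information.** Flipping one coordinate of $\omega$ changes each non-baseline mean by $\varepsilon_t/k$. In both noise models, the KL divergence between the two reward laws is at most

$$\frac{4\varepsilon_t^2}{k^2v(m_t)}\le\frac{\varepsilon_t}{50N}.$$

For Gaussian rewards this uses $v(m_t)\le2\sigma^2$. For Bernoulli rewards it uses $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ and $p'\in[m_t/2,1/2]$. Rounds with $m_t=0$ carry no information.

The vector $\bar a$ is a function of $(a_1,r_1,\dots,r_{T-1},a_T)$, and $X_{T-1}<N$. By the chain rule, the two laws of this transcript have divergence at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

Averaging over coordinates and over $\omega$, some $\omega$ has $\mathbb E\varrho\ge0.45$. Markov's inequality for $1-\varrho$ then gives $\mathbb P(\varrho>1/4)\ge1/4$. On this event, one of two cases occurs.

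- **(A)** $X_T\ge N$. Then $R(n)>N/4$ and $\sum_{s\le T}(y_s-z_s)=(\varrho-\frac18)X_T>N/8$.
- **(B)** $X_T<N$. Then $T=\tau$ and $R(n)\ge\frac18\sum_{t\le\tau}\varepsilon_t\ge F_\tau(N)/6400$.

**The term $\Psi_n$.** Take $\tau=n$. Since $F_n$ is continuous, positive and nonincreasing, there is an $N$ with $F_n(N)=N$. Then $\Psi_n(d^2)\le2N$, and both cases give $R(n)\ge\Psi_n(d^2)/12800$.

**The term $\Phi_n$.** For any $\tau$ with $M_\tau>0$, take $N=8\alpha M_\tau$. Case (A) violates (1), so it has probability at most $1/8$. Thus $R(n)\ge F_\tau(8\alpha M_\tau)/6400$ with probability at least $1/8$.

The rounds with $M_t\le1$ contribute at most $\min\{1,M_n\}$ to $\Phi_n(d^2)$. This is at most $\Psi_n(d^2)$, because $d^2v(m_t)\ge m_t$.

The remaining rounds fall into at most $\log_2(2n)$ groups of the form $M_t\in(2^j,2^{j+1}]$. A group with last round $\tau$ contributes at most $16F_\tau(8\alpha M_\tau)$. Hence

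$$\Phi_n(d^2)\le\Psi_n(d^2)+16\log_2(2n)\max_\tau F_\tau(8\alpha M_\tau).$$

The larger of the two lower bounds proves the theorem. ∎

### A.6 Proof of Theorem 3

There are two arms: the baseline, and an alternative whose mean is always $0$ or always $1$. The alternative has its own coordinate in feature space. Let $T$ be the first round in which it is played. The law of $T$ does not depend on its mean.

If that mean is $0$ and $y_T>\alpha Y_T$, then (1) fails. If it is $1$ and all $y_t\le1/2$, then $R(n)\ge\frac12\min\{n,T-1\}$. So it suffices to show that $T$ is large with probability at least $1/2$.

We use $-\log(1-\alpha)\le2\alpha$. We also use the identity $\alpha\sum_{j\le i}g_j=g_i-(1-\alpha)g_1$, valid for $g_i=g_1(1-\alpha)^{-(i-1)}$.

**Case 1.** Let $y_t=\min\{1/2,\ \nu(1-\alpha)^{-(t-1)}\}$, encoded in one coordinate. For $t\le1+\lfloor K\rfloor$, the identity gives $y_t>\alpha Y_t$. So $T$ falls in this range with probability at most $\delta$.

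**Case 2.** Use $d-2$ consecutive blocks, truncated at $n$, each of length

$$n_0=1+\Big\lfloor\frac1{2\alpha}\log\frac{\alpha\delta}{n\nu}\Big\rfloor.$$

For $i\le n_0$, let $g_i=n\nu(1-\alpha)^{-(i-1)}\le\alpha\delta$. In round $i$ of block $j$, the baseline feature is $\nu e_0+g_ie_j$. After the last block it is $\nu e_0$.

In the reference problem, $\theta^\star_0=1$, all block coordinates of $\theta^\star$ are $0$, and the alternative has mean $1$. Problem $j$ differs in two respects: $\theta^\star_j=1$, and the alternative has mean $0$. In block $j$ of problem $j$,

$$\alpha Y_t\le\alpha n\nu+g_i-(1-\alpha)n\nu\le g_i<y_t .$$

So in problem $j$, the time $T$ falls in block $j$ with probability at most $\delta$.

The baseline's reward sequences in the two problems can be coupled to agree except with probability $\sum_ig_i\le\delta$. In the reference problem, $T$ therefore falls in some block with probability at most $2(d-2)\delta\le1/2$.

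**Case 3.** In the reference problem, $y_t\equiv\nu$ and the alternative has mean $1$. For $t\le\min\{n,K\}$, keep the features but set $y_t=1$ in round $t$ alone, and give the alternative mean $0$. Then

$$\alpha Y_t=\alpha\big((t-1)\nu+1\big)<1=y_t.$$

The event $\{T=t\}$ has the same probability in both problems, and safety bounds it by $\delta$. Hence $\mathbb P(T\le\min\{n,K\})\le K\delta\le1/2$. ∎
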